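# Parameter Servers Give a Polynomial Communication Speedup for Convex Consensus Optimization, and None for Non-convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise methods for general form consensus optimization are run on Parameter Servers in the hope that more workers mean less time. Computation divides among workers, but every worker must still download the model. We ask whether the time spent on communication can fall as workers are added. There are $N$ workers, each with $d$ variables and a link that carries one bit per time unit in each direction.

For smooth convex losses with condition number $\kappa$, we give a block-wise method of multipliers with communication time
$$\tilde O\big(d\sqrt\kappa/\min\{N,\kappa\}^{1/4}+\sqrt\kappa\big).$$
No similarity between the losses is assumed. With many workers and in high dimension, this replaces the $d\sqrt\kappa$ of accelerated gradient descent and ADMM by $d\kappa^{1/4}$. For non-smooth convex losses it replaces $d/\epsilon$ by $d/\sqrt\epsilon$.

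For smooth non-convex losses we prove that no speedup is possible. In high dimension, finding an $\epsilon$-stationary point takes time $\Theta(dL\Delta/\epsilon^2)$, independently of $N$. The lower bound holds for every randomized protocol, even with unlimited local computation.

## 1 Introduction

Large learning problems are commonly split across $N$ workers and written as
$$\min_{x\in\mathbb R^p}\ F(x)=\frac1N\sum_{i=1}^N f_i(x)+h(x). \tag{1}$$
Worker $i$ holds the loss $f_i$, and the server holds a convex, possibly non-smooth term $h$, which may encode constraints. In *general form consensus* [Boyd et al., 2011], each $f_i$ depends on a known set of at most $d\le p$ coordinates.

Zhu, Niu and Li [2018] solve non-convex problems of this form by an asynchronous ADMM in which a worker pushes one block at a time. Their aim is speedup, and they observe it on sparse logistic regression. Their theorem, however, concerns convergence only. Since local work shrinks as data are divided, communication eventually decides whether speedup continues. This leads to our question: *can more workers reduce the communication time, when pulls are counted as well as pushes?*

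For convex problems, the benchmark is $\tilde O(d\sqrt\kappa)$, obtained by exchanging one vector in each of $\tilde O(\sqrt\kappa)$ rounds. This number of rounds is necessary for a broad class of methods [Arjevani and Shamir, 2015]. Independent compression reduces the *push* cost to $\tilde O(d+d\sqrt{\kappa/N})$ per worker, which is optimal among linear-span methods with unbiased compressors [Li et al., 2020; He et al., 2023]. These methods still pull the whole model in each round. Bidirectional compression [Philippenko and Dieuleveut, 2021; Tyurin and Richtárik, 2023] has not improved the benchmark when both directions cost the same. The obstacle is that push errors average out over workers, whereas pull errors pass through a nonlinear gradient and create bias. Sampling workers saves bits but not time, because each round still moves a full vector over some link.

For non-convex problems, Gruntkowska et al. [2024] obtain a speedup under a similarity assumption. They and Tyurin [2025] also prove limits on scalability for restricted algorithms; Tyurin treats random sparsification, even with identically distributed stochastic data. Lower bounds for unrestricted protocols [Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020; Ghadiri et al., 2024] count total bits. Such bounds lose a factor $N$ when converted to time on parallel links.

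We show that the answer depends on convexity. The table gives communication times in high dimension, omitting logarithms.

| Losses | Benchmark | This paper |
|---|---|---|
| Smooth convex, strongly convex $h$ | $d\sqrt\kappa$ | $d(\kappa^{1/4}+\sqrt\kappa/N^{1/4})$ |
| Convex quadratic, strongly convex $h$ | $d\sqrt\kappa$ | $d(1+\sqrt\kappa/N^{1/4})$ |
| Lipschitz convex, normalized | $d/\epsilon$ | $d(\epsilon^{-1/2}+\epsilon^{-1}/N^{1/4})$ |
| Smooth non-convex | $dL\Delta/\epsilon^2$ | no protocol does better |

To our knowledge, the first and third rows are the first polynomial speedups for these classes, and the last row is the first tight bound on communication time for unrestricted protocols. We do not prove that the convex exponents are optimal.

## 2 Preliminaries

### 2.1 Communication Time

The server machines are treated as one party. In each time unit, the server may send one bit to each worker, and each worker may send one bit back. All links operate in parallel. The parties share random bits and know the problem parameters. Local computation is free. The *communication time* is the time at which the server outputs its answer. This model permits any compression, block selection, local solver or asynchronous schedule.

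We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}_i$ for $\frac1N\sum_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Vectors will be sent in two ways, whose costs are given in Lemma 1.

- *Rounding to mesh $s$* moves each coordinate to an adjacent multiple of $s$. *Random rounding* does so independently and without bias.
- A *noisy send at level $s$* gives worker $i$ its coordinates of $v+\xi$. Here $\xi$ has fresh independent $\mathcal N(0,s/d)$ entries on that worker's coordinates and is zero elsewhere, so $\mathbb E|\xi|^2\le s$.

With the same $\xi$, let $\phi^{[s]}(x)=\mathbb E\,\phi(x+\xi)$. This smoothing preserves convexity and smoothness, and $(\phi^{[s]})^{[s']}=\phi^{[s+s']}$.

### 2.2 Consensus and Multipliers

Give worker $i$ a local copy $x_i$ and impose $x_i=z$. The augmented Lagrangian is
$$h(z)+\operatorname{avg}_i\Big[f_i(x_i)+\langle y_i,z-x_i\rangle+\tfrac1{2\gamma}|z-x_i|^2\Big].$$
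Minimizing the bracket over $x_i$ gives $e_i(z+\gamma y_i)-\frac\gamma2|y_i|^2$, where
$$e_i(w)=\min_x\Big\{f_i(x)+\tfrac1{2\gamma}|w-x|^2\Big\}$$
is the Moreau envelope. The multiplier update is $y_i\leftarrow\nabla e_i(z+\gamma y_i)$. ADMM alternates once between the $x_i$ and $z$. The proximal method of multipliers [Rockafellar, 1976] minimizes over them jointly, with a proximal term in $z$. We build on the latter.

## 3 A Block-wise Method of Multipliers with Noisy Pulls

Let each $f_i$ be convex and $L$-smooth, let $h$ be $\mu$-strongly convex, and put $\kappa=L/\mu\ge1$. Suppose the server has a center $c$ within root mean square distance $R$ of the solution. We describe how to halve $R$. Set
$$T=\lfloor\min\{N,\kappa\}^{1/4}\rfloor,\quad n=\lceil34\sqrt\kappa/T\rceil,\quad \gamma=\frac{n-1}L,\quad \ell=\frac Ln,\quad \rho^2=\frac{nR^2}{8\kappa}. \tag{2}$$
For quadratic losses, use $T=\lfloor\min\{N,\kappa^2\}^{1/4}\rfloor$ and $\rho=R$ instead. In both cases $n\ge34$.

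The conjugate $e_i^*=f_i^*+\frac\gamma2|\cdot|^2$ is $(n/L)$-strongly convex. Hence $e_i$ and $g_i:=e_i^{[\rho^2]}$ are convex and $\ell$-smooth.

### 3.1 Smoothed Multiplier Steps

For $m\ge\mu$ and a state $W=(z,y_1,\dots,y_N)$, define $\mathcal T_mW=(z^+,y^+)$ by
$$z^+=\arg\min_x\ \operatorname{avg}_i g_i(x+\gamma y_i)+\psi(x),\qquad y_i^+=\nabla g_i(z^++\gamma y_i), \tag{3}$$
where
$$\psi(x)=h(x)+\tfrac{m-\mu}2|x-c|^2+\tfrac{(n-1)m}2|x-z|^2.$$
The function $\psi$ is known to the server and is strongly convex with modulus $\lambda=nm$. By (2),
$$\ell/\lambda\le\kappa/n^2\le T^2/1156,\qquad T^4\le N. \tag{4}$$

### 3.2 Solving a Step Block-wise

Write $\phi_i=e_i(\cdot+\gamma y_i)$, so that (3) minimizes $\operatorname{avg}_i\phi_i^{[\rho^2]}+\psi$. Each worker splits its coordinates into $B=\lceil T/8\rceil$ blocks of size at most $\lceil d/B\rceil$. Given a noise budget $0<\sigma\le\rho$, put
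$$\tau_t=\frac2{t+2},\qquad H=\sum_{t<T}\tau_t,\qquad s_t=\frac{\sigma^2\tau_t}H,\qquad S_t=s_0+\dots+s_t.$$

**Algorithm 1: BlockSolve$(a_{\rm in},\sigma)$**

*The server performs:*

1. Round $a_{\rm in}$ to mesh $\sigma/\sqrt p$, obtaining $a$. Send each worker its coordinates of $a$ and receive $w_i$. Set $u_0=v_0=x_{-1}=a$.
2. For $t=0,\dots,T-1$:
   - Set $x_t=(1-\tau_t)u_t+\tau_tv_t$.
   - Send $x_t-x_{t-1}$ to each worker by an independent noisy send at level $s_t$.
   - Receive $\hat D_{i,t}$ and set $\hat g_t=\operatorname{avg}_i(w_i+B\hat D_{i,t})$.
   - Set $v_{t+1}=\arg\min_v\,(t+1)\big(\langle\hat g_t,v\rangle+\psi(v)\big)+2\ell|v-v_t|^2$.
   - Set $u_{t+1}=(1-\tau_t)u_t+\tau_tv_{t+1}$.
3. Return $u_T$.

*Worker $i$ performs:*

1. Set $\tilde x_i=a$. Push a random rounding $w_i$ of $\nabla\phi_i^{[\rho^2]}(a)$ to mesh $\ell\sigma/\sqrt d$.
2. For $t=0,\dots,T-1$:
   - Add the received vector to $\tilde x_i$.
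   - Compute $D_{i,t}=\nabla\phi_i^{[\rho^2-S_t]}(\tilde x_i)-\nabla\phi_i^{[\rho^2]}(a)$.
   - Choose a block uniformly, using fresh shared randomness. Push $\hat D_{i,t}$, the random rounding of that block of $D_{i,t}$ to mesh $\ell\sigma/\sqrt d$. Its other blocks are zero.

**Algorithm 2: Halving the distance**

The parameters $m_0$, $J$ and $\delta$ are fixed in Appendix C.

1. Set $z=\arg\min_x h(x)+\frac{m_0-\mu}2|x-c|^2$ and all $y_i=0$.
2. For each $m=m_0,m_0/2,\dots,\mu$, set $z^-=z$ and repeat the following $S=\lceil n\ln(10n)\rceil$ times:
   - Predict $a=2z-z^-$.
   - For $j=0,\dots,J-1$, set $a\leftarrow\text{BlockSolve}(a,2^{-j}\rho)$ on subproblem (3).
   - Set $z^-\leftarrow z$. Let the new $z$ be $a$ rounded to mesh $\delta/(2\sqrt p)$, and send each worker its coordinates.
   - Each worker sets $y_i\leftarrow\nabla g_i(z+\gamma y_i)$.
3. Return $z$ as the new center.

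Three features explain the speedup.

*First, workers remove smoothing as noise arrives.* The local copy $\tilde x_i$ drifts away from $x_t$, and the worker lowers its own smoothing by exactly the variance it has received. The objective seen by the server is then a martingale of convex functions. This handles the dependence between the iterates and the accumulated noise. As a result, $T$ accelerated steps cost about as much as one full vector.

*Second, multipliers make noise less harmful.* We smooth $e_i$, whose smoothness constant is $n$ times smaller than that of $f_i$.

*Third, the trajectory is predictable.* The extra pull cost is quadratic in the prediction error, and the squared prediction errors for one value of $m$ sum to $O(R^2/n^2)$. The total cost is about $d(n+\kappa/n^3)$, which is smallest at $n\approx\kappa^{1/4}$.

Several ingredients are known. Exact simulation of a noisy channel follows Li and El Gamal [2018]. Compression noise was linked to smoothing by Philippenko and Dieuleveut [2021] and Hegazy et al. [2024]. Separately compressed model increments appear in Gruntkowska et al. [2024]. Algorithm 1 uses the accelerated step of Lan [2012] and an anchor as in Johnson and Zhang [2013]. Solving local subproblems of a Gaussian-smoothed objective is familiar from parallel optimization [Bubeck et al., 2019; Carmon et al., 2023]. Extrapolation is a standard predictor for proximal paths, and the inequality controlling it underlies non-ergodic rates for ADMM [He and Yuan, 2015].

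## 4 Convergence Analysis

**Assumption 1.** Each $f_i$ is convex and $L$-smooth. The function $h$ is proper, closed and $\mu$-strongly convex, with $\kappa=L/\mu\ge1$.

**Assumption 2.** The minimizer satisfies $|x^*|\le R_0$, and $|\nabla f_i(0)|\le G$ for all $i$.

The notation $\tilde O$ hides a fixed power of $\log\big(pN\kappa\,(R_0/\epsilon)\,(2+G/(LR_0))\big)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le R_0$. Starting from $c=0$ and $R=R_0$, repeat Algorithm 2, halving $R$ each time, until $R\le\epsilon$. Then:*

1. *The output satisfies $\mathbb E|\hat x-x^*|^2\le\epsilon^2$.*
2. *The method uses $\tilde O(\sqrt\kappa)$ rounds, and its expected communication time is*
$$\tilde O\Big(d\kappa^{1/4}+\frac{d\sqrt\kappa}{N^{1/4}}+\sqrt\kappa\Big). \tag{5}$$
3. *For quadratic losses, the term $d\kappa^{1/4}$ can be replaced by $d$.*

The last term in (5) is dominated by the first once $d\ge\kappa^{1/4}$. Up to logarithms, the saving requires no more rounds than accelerated gradient descent.

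**Corollary 1.** *Let $h$ be proper, closed and convex, and let $F$ have a minimizer of norm at most $R_0$. A point with $\mathbb EF(\hat x)-\min F\le2\epsilon$ can be found in expected time (5), up to logarithms of the parameters, in either of these cases:*

- *The $f_i$ are convex and $L$-smooth, $|\nabla f_i(0)|\le G$, and $\kappa:=LR_0^2/\epsilon\ge1$.*
- *The $f_i$ are convex and $G$-Lipschitz, and $\kappa:=(GR_0/\epsilon)^2\ge1$.*

The first case includes the constrained $\ell_1$-regularized logistic regression used by Zhu et al. [2018].

## 5 No Speedup for Non-convex Problems

Take $p=d$ and $h=0$. Let $\mathcal F(L,\Delta)$ contain the instances in which each $f_i$ is $L$-smooth, $|\nabla f_i(0)|\le\sqrt{L\Delta}$, and $F(0)-\inf F\le\Delta$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose*
$$N\ge4,\qquad L\Delta/\epsilon^2\ge C_0,\qquad d\ge C_0\,(L\Delta/\epsilon^2)\log(Nd).$$

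1. *Any randomized protocol that achieves $|\nabla F(\hat x)|\le\epsilon$ with probability at least $2/3$ on every instance of $\mathcal F(L,\Delta)$ has expected communication time at least $c_0\,dL\Delta/\epsilon^2$ on some instance.*
2. *A deterministic protocol achieves this accuracy in time $O(dL\Delta/\epsilon^2)$.*

Thus synchronous quantized gradient descent is optimal up to a constant, even when $N$ is exponential in $d\epsilon^2/(L\Delta)$.

The proof hides a chain of long addresses and short keys. Each key is stored in a table at the preceding address. Many workers hold that table, but partial downloads of the address by different workers cannot be combined to perform the lookup. All stages reuse one register of dimension $\Theta(d)$, so each of the $\Theta(L\Delta/\epsilon^2)$ stages takes time $\Omega(d)$.

The construction draws on pointer chasing [Nisan and Wigderson, 1993] and on hiding a verification step in a set intersection [Babai et al., 1986; Babichenko et al., 2019]. It also adapts the chains and smooth gates of oracle lower bounds [Carmon et al., 2020; Arjevani et al., 2023].

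## 6 Concluding Remarks

Adding workers reduces the worst-case communication time of convex consensus optimization polynomially. In high dimension it does not reduce that of smooth non-convex optimization at all. Two questions remain open. The first is the optimal convex exponent, for which we have no matching lower bound. The second is computation. Our method is synchronous, evaluates Gaussian integrals exactly, and uses an encoder whose search time can be exponential in the message length. We make no claim about its practical running time.

## Appendix A. Key Lemmas

**Lemma 1 (message lengths).**

1. *A vector $v\in\mathbb R^k$ rounded to mesh $s$ can be sent in $O\big(k\log(2+|v|/(s\sqrt k))\big)$ bits.*
2. *Independent noisy sends of $v$ at level $s$ to all workers take expected time $O(\log(2N)+d|v|^2/s)$.*

*Proof.* An integer $j$ has a prefix-free code of length $O(\log(2+|j|))$. Part 1 follows by concavity.

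For part 2, restrict $v$ to one worker's coordinates. Let $P_v=\mathcal N(v,(s/d)I)$ and $\omega=dP_v/dP_0$. The shared randomness supplies independent samples $U_k\sim P_0$ and the arrival times $t_k$ of a unit-rate Poisson process. The server sends the index $k^*$ minimizing $t_k/\omega(U_k)$.

By the mapping theorem, the points $(U_k,t_k/\omega(U_k))$ form a Poisson process of intensity $P_v\otimes dt$. So $U_{k^*}\sim P_v$, and the minimum value $\Theta$ is an independent unit exponential. Given these two variables, the other points form a restriction of the original process. The expected number that precede $t_{k^*}$ is therefore at most $t_{k^*}=\Theta\,\omega(U_{k^*})$. Hence
$$\mathbb Ek^*\le1+\mathbb E_{P_v}\omega\le1+e^{d|v|^2/s}.$$
Over all workers, $\mathbb E\log\max_ik_i^*\le\log\sum_i\mathbb Ek_i^*$, which gives the claim. ∎

Equip states with the Hilbert norm
$$\|W\|_m^2=|z|^2+\frac{\operatorname{avg}_i|y_i|^2}{Lm},$$
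and put $\theta=1-1/n$.

**Lemma 2 (multiplier steps).**

1. *$\mathcal T_m$ is a $\theta$-contraction in $\|\cdot\|_m$. The increments $V_k=\mathcal T_m^{k+1}W-\mathcal T_m^kW$ satisfy $\sum_{k\ge1}\|V_k-V_{k-1}\|_m^2\le\|V_0\|_m^2$.*
2. *Its fixed point $W_m=(z_m,y_m)$ satisfies*
$$|z_\mu-x^*|\le R/4,\qquad |z_m-c|\le|z_\mu-c|,\qquad |y_{m,i}-\nabla f_i(z_m)|\le LR/2.$$
3. *For $m\ge2\mu$, $\ \|\mathcal T_{m/2}W_m-W_m\|_{m/2}\le|z_m-c|/n$.*

*Proof.* (1) Let a dot denote the difference between two applications of $\mathcal T_m$. Cocoercivity of $\nabla g_i$ and the optimality condition for $z^+$ give
$$\langle\dot y_i^+,\dot z^++\gamma\dot y_i\rangle\ge\tfrac nL|\dot y_i^+|^2,\qquad \langle(n-1)m\dot z-\operatorname{avg}_i\dot y_i^+,\dot z^+\rangle\ge nm|\dot z^+|^2.$$
Average the first inequality, add the second, and divide by $nm$. This yields
$$\|\dot W^+\|_m^2\le\theta\langle\dot W^+,\dot W\rangle_m,$$
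which proves contraction. It also gives $\|V_k-V_{k-1}\|_m^2\le\|V_{k-1}\|_m^2-\|V_k\|_m^2$, and this telescopes.

(2) The function $g_i^*-\frac\gamma2|\cdot|^2$ is closed and $(1/L)$-strongly convex. Its conjugate $\tilde f_i$ is therefore convex and $L$-smooth, and
$$y=\nabla g_i(z+\gamma y)\iff y=\nabla\tilde f_i(z).$$
So $y_{m,i}=\nabla\tilde f_i(z_m)$, and $z_m$ minimizes $\tilde F+\frac{m-\mu}2|\cdot-c|^2$, where $\tilde F=\operatorname{avg}_i\tilde f_i+h$. Comparing objective values at $z_m$ and $z_\mu$ gives $|z_m-c|\le|z_\mu-c|$.

Put $b=\ell\rho^2/2=\mu R^2/16$. Convexity and smoothness give $e_i\le g_i\le e_i+b$. Conjugating, subtracting $\frac\gamma2|\cdot|^2$, and conjugating again gives $f_i\le\tilde f_i\le f_i+b$. By strong convexity,
$$\mu|z_\mu-x^*|^2\le F(z_\mu)-F(x^*)+\tilde F(x^*)-\tilde F(z_\mu)\le b.$$
The difference $\tilde f_i-f_i$ is $L$-smooth with values in $[0,b]$, so its gradient has norm at most $\sqrt{2Lb}\le LR/2$.

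For quadratic losses, $g_i-e_i$ and $\tilde f_i-f_i$ are constant. The same conclusions then hold for any $\rho$.

(3) Let $z'=z_m-(z_m-c)/(n-1)$. The optimality conditions show that $\mathcal T_{m/2}(z',y_m)=W_m$. By contraction, the required norm is at most $\theta|z_m-z'|=|z_m-c|/n$. ∎

**Lemma 3 (one block-wise solve).** *Let $x_*$ solve subproblem (3), and let $r_{\rm in}=|a_{\rm in}-x_*|$. Algorithm 1 satisfies*
$$\mathbb E|u_T-x_*|^2\le(r_{\rm in}^2+\sigma^2)/16.$$
*Its noisy sends take expected time*
$$O\big(T\log(2N)+d\log^2(2T)\,(1+r_{\rm in}^2/\sigma^2)\big).$$
*Its other messages contain $O(d+T)$ rounded numbers per link.*

## Appendix B. Proof of Lemma 3

Condition on $a$, and put $r=|a-x_*|\le r_{\rm in}+\sigma$.

**A martingale of objectives.** At step $t$, worker $i$ holds its coordinates of $x_t+\xi_{i,t}$, where $\xi_{i,t}$ is the sum of its noises so far. Define
$$G_t(x)=\operatorname{avg}_i\Big[\phi_i^{[\rho^2-S_t]}(x+\xi_{i,t})+\big\langle w_i-\nabla\phi_i^{[\rho^2]}(a),x\big\rangle\Big],\qquad Q_t=G_t+\psi.$$
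Every $G_t$ is convex and $\ell$-smooth. The noises at step $t$ are independent of the past and have level $s_t$. Hence, for $t\ge1$ and any point $x$ determined before they are drawn,
$$\mathbb E[G_t(x)\mid\text{past}]=G_{t-1}(x). \tag{6}$$

Let $\eta_t=\nabla G_t(x_*)-\operatorname{avg}_i\nabla\phi_i^{[\rho^2]}(x_*)$. By optimality of $x_*$, we have $\eta_t\in\partial Q_t(x_*)$.The point $x_*$ is fixed, so $\eta_t$ is an average of $N$ independent centered vectors. Each has variance at most $\ell^2S_t$ from the Gaussian noise and $\ell^2\sigma^2$ from rounding. Thus $\mathbb E|\eta_t|^2\le2\ell^2\sigma^2/N$. Strong convexity gives, simultaneously for all $x$,
$$Q_t(x)-Q_t(x_*)\ge\tfrac\lambda4|x-x_*|^2-|\eta_t|^2/\lambda. \tag{7}$$

**One step.** Put $A_t=t(t+1)/2$, so that $A_{t+1}\tau_t=t+1$ and $A_{t+1}\tau_t^2\le2$. Terms multiplied by $A_0=0$ are omitted. Since $u_{t+1}-x_t=\tau_t(v_{t+1}-v_t)$, smoothness and convexity give
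$$A_{t+1}Q_t(u_{t+1})\le A_tQ_t(u_t)+(t+1)\big[G_t(x_*)+\langle\nabla G_t(x_t),v_{t+1}-x_*\rangle+\psi(v_{t+1})\big]+\ell|v_{t+1}-v_t|^2.$$
The definition of $v_{t+1}$ gives
$$(t+1)\big[\langle\hat g_t,v_{t+1}-x_*\rangle+\psi(v_{t+1})-\psi(x_*)\big]\le2\ell\big(|v_t-x_*|^2-|v_{t+1}-x_*|^2-|v_{t+1}-v_t|^2\big).$$

The error $\zeta_t=\hat g_t-\nabla G_t(x_t)$ is centered given the past and the current noises. Also,
$$(t+1)|\zeta_t|\,|v_{t+1}-v_t|\le\ell|v_{t+1}-v_t|^2+\frac{(t+1)^2}{4\ell}|\zeta_t|^2.$$
Define $\Phi_t=A_t\big(Q_{t-1}(u_t)-Q_{t-1}(x_*)\big)+2\ell|v_t-x_*|^2$. Add the preceding inequalities and apply (6) at $u_t$ and $x_*$ to obtain
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\frac{(t+1)^2}{4\ell}\,\mathbb E|\zeta_t|^2. \tag{8}$$

**Variance of the pushes.** Let $M=\max_{t\le T}\mathbb E|v_t-x_*|^2$. It is finite because gradients and proximal maps are Lipschitz. Each $x_t$ and $u_t$ is a fixed convex combination of $v_0,\dots,v_t$, so $\mathbb E|x_t-a|^2\le4M$.

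Write $\nabla\phi_i^{[\rho^2]}(a)$ as the mean of $\nabla\phi_i^{[\rho^2-S_t]}(a+\xi')$ over an independent noise $\xi'$ of level $S_t$. This gives
$$\mathbb E|D_{i,t}|^2\le\ell^2\big(\mathbb E|x_t-a+\xi_{i,t}|^2+\sigma^2\big)\le\ell^2(8M+3\sigma^2). \tag{9}$$
Block choices and roundings are conditionally independent across workers. Using $B-1\le T/8$ and $B\le T$,
$$\mathbb E|\zeta_t|^2\le\frac{(B-1)\ell^2(8M+3\sigma^2)+B\ell^2\sigma^2}N\le\frac{T\ell^2}N(M+2\sigma^2).$$

**Accuracy.** Sum (8) and use $T^4\le N$ to get $\mathbb E\Phi_t\le2\ell r^2+\frac\ell4(M+2\sigma^2)$. By (4), $A_t\,\mathbb E|\eta_{t-1}|^2/\lambda\le2\ell\sigma^2$. So (7) gives, for every $t\le T$,
$$\frac{A_t\lambda}{4\ell}\,\mathbb E|u_t-x_*|^2+2\,\mathbb E|v_t-x_*|^2\le2r^2+\frac M4+\frac52\sigma^2.$$
Maximizing over $t$ shows that $M\le2(r^2+\sigma^2)$. Taking $t=T$ then gives
$$\mathbb E|u_T-x_*|^2\le\frac{24\ell}{\lambda T^2}(r^2+\sigma^2)\le\frac{72}{1156}(r_{\rm in}^2+\sigma^2)\le\frac{r_{\rm in}^2+\sigma^2}{16}.$$

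**Time.** We have $x_0=x_{-1}$, and for $t\ge1$,
$$x_t-x_{t-1}=\tau_t(v_t-u_t)+\tau_{t-1}(v_t-v_{t-1}).$$
Since $\tau_{t-1}\le\frac32\tau_t$, we get $\mathbb E|x_t-x_{t-1}|^2\le25\tau_t^2M$. Therefore
$$\sum_t\frac{d\,\mathbb E|x_t-x_{t-1}|^2}{s_t}\le\frac{25\,dH^2M}{\sigma^2},\qquad H=O(\log(2T)).$$
Lemma 1 gives the time of the noisy sends. The other messages contain at most $2d+T\lceil d/B\rceil\le10d+T$ numbers per link. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Write $[\![X]\!]=(\mathbb E|X|^2)^{1/2}$ and $[\![W]\!]_m=(\mathbb E\|W\|_m^2)^{1/2}$. Assume $[\![c-x^*]\!]\le R\le R_0$. Lemma 2 gives
$$[\![z_m-c]\!]\le\tfrac54R,\qquad [\![\max_i|y_{m,i}|]\!]\le Y:=G+4LR_0. \tag{10}$$
Fix the remaining parameters as follows.

- $m_0$ is the least number of the form $2^j\mu$ that is at least $\max\{L,\ n^2Y^2/(LR^2)\}$.
- $\delta=R/(2n^3\sqrt\kappa)$.
- $J$ is the least integer with $16^{-J}R^2+4^{-J}\rho^2\le\delta^2/4$.

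Both $J$ and the number of values of $m$ are $\tilde O(1)$.

**One multiplier step.** Suppose the prediction is at root mean square distance $r\le R$ from the solution of (3). Let $r_j$ be this distance after $j$ calls to Algorithm 1, and put $q_j=4^jr_j^2/\rho^2$. Lemma 3 gives $q_{j+1}\le(q_j+1)/4$, so
$$q_j\le4^{-j}r^2/\rho^2+1/3.$$
Thus $r_J\le\delta/2$, and the new $z$ has root mean square error at most $\delta$ after rounding. The error in each multiplier is at most $\ell$ times the error in $z$. Consequently
$$[\![W^{\rm new}-\mathcal T_mW]\!]_m\le\sqrt{2\kappa}\,\delta\le R/n^3. \tag{11}$$
The noisy sends of this step take expected time $\tilde O(d+T+dr^2/\rho^2)$.

**One value of $m$.** We show by induction that the state $W^0$ at the start of each value of $m$ satisfies
$$[\![\mathcal T_mW^0-W^0]\!]_m\le5R/n. \tag{12}$$
For $m=m_0$, strong convexity places the initial $z$ within $|\operatorname{avg}_iy_{m,i}|/m$ of $z_m$. Hence
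$$[\![W^0-W_m]\!]_m^2\le Y^2/m^2+Y^2/(Lm)\le2R^2/n^2.$$
Since $\mathcal T_m-I$ is 2-Lipschitz, (12) follows.

Now assume (12). Let $W^k$ be the computed states. Let $V_k$ be the increments of the exact orbit $\mathcal T_m^kW^0$, with $V_{-1}=0$. If (11) has held at all earlier steps, contraction gives
$$[\![W^k-\mathcal T_m^kW^0]\!]_m\le R/n^2.$$
The prediction error at step $k$ is then
$$r^{(k)}\le[\![V_k-V_{k-1}]\!]_m+4R/n^2\le R.$$
So (11) holds at this step too, and hence at every step. Lemma 2(1) and $S\le n^2$ now yield
$$\sum_{k<S}(r^{(k)})^2\le100R^2/n^2+32SR^2/n^4=O(R^2/n^2). \tag{13}$$

By contraction, (12) implies $[\![W^0-W_m]\!]_m\le5R$. Therefore
$$[\![W^S-W_m]\!]_m\le5R\theta^S+R/n^2\le R/n. \tag{14}$$
Use $\|\cdot\|_{m/2}\le\sqrt2\|\cdot\|_m$, Lemma 2(3) and (10) to get
$$[\![\mathcal T_{m/2}W^S-W^S]\!]_{m/2}\le\big(\tfrac54+2\sqrt2\big)R/n\le5R/n.$$
This completes the induction.

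At $m=\mu$, (14) and Lemma 2(2) give $[\![z-x^*]\!]\le R/n+R/4\le R/2$. Repeating proves part 1.

**Total time.** We first bound the length of the rounded numbers. All anchors and iterates have root mean square norm $O(R_0)$. The pushed differences obey (9). The anchor gradients satisfy
$$|\nabla g_i(a+\gamma y_i)|\le|y_{m,i}|+\ell|a-z_m|+\sqrt{NLm}\,\|W-W_m\|_m.$$
In any exchange, the largest ratio of a rounded number to its mesh therefore has expectation polynomial in the arguments of the hidden logarithm. By Lemma 1 and Jensen's inequality, an exchange of $k$ numbers per link takes expected time $\tilde O(k)$.

Together with (13), this bounds the total expected time by
$$\tilde O\Big(n(d+T)+\frac{dR^2}{n^2\rho^2}\Big).$$
We have $nT=O(\sqrt\kappa)$, which also bounds the rounds up to logarithms. With the choice (2), the last term is $8d\kappa/n^3=O(dn)$, because $n\ge\kappa^{1/4}$. This proves part 2. For quadratic losses, $\rho=R$ and $n=O(1+\sqrt\kappa/N^{1/4})$, which proves part 3. ∎

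**Proof of Corollary 1.** In the Lipschitz case, replace each $f_i$ by its Moreau envelope with parameter $\epsilon/G^2$. The envelope is $G$-Lipschitz, is smooth with $L=G^2/\epsilon$, and lies between $f_i-\epsilon/2$ and $f_i$.

In both cases, add $\frac\mu2|x|^2$ to $h$, with $\mu=\epsilon/R_0^2$. The resulting objective $F_\mu$ satisfies $F\le F_\mu+\epsilon/2$ and $\min F_\mu\le\min F+\epsilon/2$. Its minimizer $x_\mu$ has norm at most $\sqrt2R_0$.

Apply Theorem 1 to obtain $z$, and collect the average gradient at $z$ with rounding error at most $\eta$. A proximal gradient step of size $1/(2L)$ gives a point $\hat x$ with
$$F_\mu(\hat x)-\min F_\mu\le L|z-x_\mu|^2+\eta^2/(4L).$$
Choose $\mathbb E|z-x_\mu|^2\le\epsilon/(2L)$ and $\eta^2\le2L\epsilon$. ∎

## Appendix D. Proof of Theorem 2

Auxiliary symbols in this appendix are independent of those above.

### D.1 A Sequential Lookup Problem

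Let $K=\lfloor c_1L\Delta/\epsilon^2\rfloor$, for a small absolute constant $c_1$. Set
$$\nu=\lfloor d/12\rfloor,\quad \tau=\lfloor\nu/2\rfloor,\quad \beta=NK\nu,\quad \delta=\frac1{100K},\quad M=\lceil\beta/\delta^2\rceil,\quad q=\lceil\log_2(100KM^2)\rceil.$$
Then $q=O(\log(Nd))$. For large $C_0$, the hypotheses give $K\ge1$ and
$$6\nu+K(6q+1)\le d,\qquad (\beta+N\tau2^\tau)\,2^{-\nu}\le\delta^4. \tag{15}$$

An *address* is an element of $\{0,1\}^\nu$, and a *key* is an element of $\{0,1\}^q$. Form four groups of $\lfloor N/4\rfloor$ workers. Workers in a group have the same input, and any remaining workers have none.

- Group A holds tables $A_1,\dots,A_{K+1}$ from keys to addresses.
- Group B holds tables $B_1,\dots,B_K$ from addresses to keys.
- Groups C and D hold lists $C_k$ and $D_k$ of $M$ keys each, for $k\le K$.

The tables define a path by $b_0=0$, $a_k=A_k(b_{k-1})$ and $b_k=B_k(a_k)$. Write $P_k=(a_1,b_1,\dots,a_k,b_k)$.

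Define the input distribution $\mathcal H_k$ as follows. Draw all entries independently and uniformly. Then, for each $j\le k$, overwrite one independent uniform position in each of $C_j$ and $D_j$ with $b_j$.

**Lemma 4.** *Under $\mathcal H_K$, a protocol running for time $K\tau$ outputs $b_K$ with probability at most $5K\delta+2^{-q}$.*

*Proof.* Fix the protocol's randomness. Let $\Pi_k$ be the transcript on all links up to time $k\tau$; it has at most $\beta$ bits. The inputs producing a given transcript form a product set across groups. Conditioning on a transcript therefore preserves independence of the groups.

Let $u(X\mid Z)$ be the expected total variation distance between the conditional law of $X$ given $Z$ and the uniform law. If $X_1,\dots,X_s$ are independent and uniform, and $Z$ has $b$ bits, then $\sum_jI(X_j;Z)\le b$. Pinsker's inequality gives
$$\frac1s\sum_ju(X_j\mid Z)\le\sqrt{b/s}. \tag{16}$$

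We track two quantities.

- $\varepsilon_k=u(b_k\mid P_{k-1},a_k,\Pi_k)$, computed under $\mathcal H_{k-1}$.
- $\varepsilon_k'$ is the total variation distance between two laws of $(P_{k-1},a_k,\Pi_k,b_k,a_{k+1})$. One is its law under $\mathcal H_k$. The other, the *reference law*, draws $(P_{k-1},a_k,\Pi_k)$ from $\mathcal H_{k-1}$ and appends an independent uniform pair.

Since $a_1$ is uniform and $\Pi_0$ is empty, put $\varepsilon_0'=0$.

*Step 1: planting a key is hard to detect.* Condition on $(P_{k-1},a_k)$, whose law is the same under $\mathcal H_{k-1}$ and $\mathcal H_k$. Under $\mathcal H_{k-1}$, the four inputs are now independent. Append to them an independent uniform pair $(b,a)$.

Relative to this law, the $\mathcal H_k$ law of the inputs and $(b_k,a_{k+1})$ has density $\Lambda_A\Lambda_B\Lambda_C\Lambda_D$, where
$$\Lambda_A=2^\nu\mathbf 1\{A_{k+1}(b)=a\},\qquad \Lambda_B=2^q\mathbf 1\{B_k(a_k)=b\},\qquad \Lambda_C=\frac{2^q}M\sum_j\mathbf 1\{C_{k,j}=b\},$$
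and $\Lambda_D$ is defined like $\Lambda_C$.

Let a bar denote conditional expectation given also $(\Pi_k,b,a)$. By conditional independence, the density relative to the reference law is the product of the four barred factors. For nonnegative numbers, $(1-\prod_jt_j)_+\le\sum_j(1-t_j)_+$. Hence
$$\varepsilon_k'\le\sum_{X\in\{A,B,C,D\}}\mathbb E(1-\bar\Lambda_X)_+.$$
The B term equals $\varepsilon_k$. By (16) and convexity, the A term is at most $\sqrt{\beta/2^q}$, and each list term is at most $\sqrt{\beta/M}$. Thus
$$\varepsilon_k'\le\varepsilon_k+3\delta. \tag{17}$$

*Step 2: a lookup needs more than time $\tau$.* Work under $\mathcal H_k$, with $0\le k<K$, and put $\Sigma=(P_k,\Pi_k)$.

Let $Z$ list the replies that each group B worker would give during the next $\tau$ time units, for every possible string of $\tau$ incoming bits. It is a function of $\Pi_k$ and group B's input. Each worker sees only its own link, so $Z$ has at most $N\tau2^\tau$ bits.

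Given $(\Sigma,a_{k+1})$, the groups are independent, and the law of group B's input does not depend on $a_{k+1}$. Moreover, $\Pi_{k+1}$ is determined by $\Pi_k$, $Z$ and the other three inputs. So, given $(\Sigma,a_{k+1},Z)$, the transcript $\Pi_{k+1}$ reveals nothing further about group B's input. By convexity of total variation,
$$\varepsilon_{k+1}\le\mathbb E\,\varphi(\Sigma,a_{k+1}),$$
where $\varphi(\varsigma,a)\in[0,1]$ is $u(B_{k+1}(a)\mid Z)$ computed conditionally on $\Sigma=\varsigma$.

Given $P_k$, the entries of $B_{k+1}$ are independent and uniform. By (15) and (16), the average $\bar\varphi(\Sigma)=2^{-\nu}\sum_a\varphi(\Sigma,a)$ has expectation at most $\delta^2$. Hence $\bar\varphi(\Sigma)>\delta$ with probability at most $\delta$.

Consider $\varphi\,\mathbf 1\{\bar\varphi\le\delta\}$, extended by zero where undefined. Under the reference law its mean is at most $\delta$, since $a_{k+1}$ is then uniform and independent of $\Sigma$. Under $\mathcal H_k$ its mean is therefore at most $\delta+\varepsilon_k'$. Thus
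$$\varepsilon_{k+1}\le\varepsilon_k'+2\delta. \tag{18}$$

Together, (17) and (18) give $\varepsilon_K'\le5K\delta$. Under the reference law, any function of $\Pi_K$ equals $b_K$ with probability at most $2^{-q}$. ∎

Call an input *good* if $b_k$ is the only key common to $C_k$ and $D_k$, for every $k$. Under $\mathcal H_K$, an input fails to be good with probability at most $KM^22^{-q}\le1/100$.

### D.2 Smooth Losses That Perform the Lookups

By the Gilbert–Varshamov bound, there is a binary code of length $6j$ with $2^j$ words and relative distance at least $1/4$. So we can represent addresses by unit vectors $\bar a\in\mathbb R^{6\nu}$ and keys by unit vectors $\bar b\in\mathbb R^{6q}$, with distinct codewords at distance at least 1.

The variables are one address register $w\in\mathbb R^{6\nu}$, key registers $u_k\in\mathbb R^{6q}$, and flags $s_k\in\mathbb R$, for $k\le K$. They fit in $\mathbb R^d$ by (15). Let $u_0=\bar b_0$ be a constant.

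Fix a $C^\infty$ function $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, with $\chi'<0$ on $(0,1)$. In any dimension, define
$$\omega(v)=\chi(64|v|^2),\qquad \pi(v)=\chi(64|v|^2-1),\qquad \vartheta(v)=\frac v{|v|}\int_0^{|v|}\chi(r-3)\,dr.$$
These have the following properties.

- $\omega$ vanishes for $|v|\ge1/8$. Where $1/2\le\omega\le9/10$, its gradient norm is at least an absolute constant $c_2>0$.
- $\pi$ equals 1 for $|v|\le1/8$ and vanishes for $|v|\ge1/4$.
- $\vartheta$ is 1-Lipschitz, is bounded by 4, and is the identity for $|v|\le3$.

Define
$$\hat A_k(u)=\sum_b\pi(u-\bar b)\,\overline{A_k(b)},\qquad \hat B_k(w)=\sum_a\pi(w-\bar a)\,\overline{B_k(a)},\qquad \hat C_k(u)=\sum_{b\in C_k}\omega(u-\bar b).$$
The last sum is over distinct keys, and $\hat D_k$ is defined likewise. In each sum the supports are disjoint. So these maps and their first two derivatives are bounded by absolute constants, and the same is true of $\vartheta$.

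The following weights select the first unfinished stage:
$$\phi_k=\chi(5s_k-7),\qquad \Theta_k=\sum_{j\le k}\phi_j^2,\qquad e_k=\chi(\Theta_{k-1})-\chi(\Theta_k).$$
They are nonnegative and sum to at most 1. For a small absolute constant $\eta>0$, put
$$f^A=\eta\Big(\tfrac12|w|^2-\sum_ke_k\langle\vartheta(w),\hat A_k(u_{k-1})\rangle\Big),$$
$$f^B=\eta^2\sum_k\Big(\tfrac12|u_k|^2-e_k\langle\vartheta(u_k),\hat B_k(w)\rangle\Big),$$
$$f^C=\sum_k\Big(\tfrac14s_k^2-\vartheta(s_k)\hat C_k(u_k)+\tfrac12\hat C_k(u_k)^2\Big).$$
Define $f^D$ like $f^C$, and let $f=f^A+f^B+f^C+f^D$.

**Lemma 5.** *Each of the four functions is $C_1$-smooth and has gradient norm at most $C_1$ at the origin, for an absolute constant $C_1$. Also $f(0)-\inf f\le3K$. On a good input, $|\nabla f(x)|\le\eta^3$ implies $|u_K-\bar b_K|<1/8$.*

*Proof.* Constants in $O(\cdot)$ are absolute and independent of $\eta$.

*Smoothness.* The functions $f^C$ and $f^D$ are sums of $O(1)$-smooth functions on disjoint blocks.

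For $f^A$ and $f^B$, let primes denote derivatives along a unit direction, whose $s_j$ component is $v_j$. Then $|\phi_j'|=O(|v_j|)$ and $|\phi_j''|=O(v_j^2)$. Only indices with $\Theta_{k-1}<1$ contribute to $e_k$ or its derivatives, and on these indices $\Theta_k<2$. Over this range, the sequences $\Theta_k$, $\Theta_k'$ and $\Theta_k''$ start at zero and have total variation at most
$$2,\qquad 2\sum_j|\phi_j\phi_j'|=O(1),\qquad 2\sum_j\big(\phi_j'^2+|\phi_j\phi_j''|\big)=O(1).$$
The middle bound uses Cauchy–Schwarz.

The first two derivatives of $\chi(\Theta_k)$ are Lipschitz functions of these three bounded quantities. Hence $\sum_k(|e_k|+|e_k'|+|e_k''|)=O(1)$. Both sums weighted by $e_k$ therefore have gradient and Hessian norms $O(1)$ everywhere. This proves the smoothness claim and the bound at the origin.

*Initial gap.* We have $f(0)=0$. Each stage of $f^C+f^D$ is at least $s_k^2/2-2|s_k|\ge-2$, and $f^A+f^B\ge-8\eta\ge-1$.

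*The flags verify the keys.* Suppose the input is good and $|\nabla f(x)|\le\eta^3$. We have
$$\partial_{s_k}f=s_k-\vartheta'(s_k)(\hat C_k+\hat D_k)+O(\eta).$$
So $|s_k|<3$, and $r_k:=s_k-\hat C_k-\hat D_k=O(\eta)$. Near $x$, stage $k$ of $f^C+f^D$ equals
$$\tfrac12r_k^2-\hat C_k\hat D_k=\tfrac12r_k^2-\omega(u_k-\bar b_k)^2. \tag{19}$$

If $s_k\ge1.4$, then $\hat C_k+\hat D_k>1$, so both terms are positive. This forces $|u_k-\bar b_k|<1/8$ and $s_k=2\omega(u_k-\bar b_k)+O(\eta)$.

If in addition $s_k\le1.6$, then $1/2\le\omega(u_k-\bar b_k)\le9/10$. By (19), $|\nabla_{u_k}f|\ge c_2-O(\eta)$, a contradiction. So no flag lies in $[1.4,1.6]$, and every $\phi_k$ is constantly 0 or constantly 1 near $x$.

*No stage is unfinished.* Suppose some flag is below $1.4$, and let $k$ be the first such index. Near $x$, we have $e_k=1$ and all other weights vanish. In particular $r_k=\partial_{s_k}f$, so $|r_k|\le\eta^3$.

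The preceding key is correct, so $\hat A_k(u_{k-1})=\bar a_k$. Thus
$$\nabla_wf=\eta\big(w-D\vartheta(w)^\top\bar a_k\big)+O(\eta^2).$$
This gives first $|w|<3$, and then $w=\bar a_k+O(\eta)$. Hence $\hat B_k(w)=\bar b_k$, and
$$\nabla_{u_k}f=\eta^2\big(u_k-D\vartheta(u_k)^\top\bar b_k\big)-\nabla(\omega^2)(u_k-\bar b_k)+O(\eta^3).$$

If $|u_k|>3$, the second term vanishes and the first has norm at least $2\eta^2$, which is impossible. Otherwise both terms are nonnegative multiples of $u_k-\bar b_k$. So $|u_k-\bar b_k|=O(\eta)$, and $s_k=2-O(\eta)$. This contradicts $s_k<1.4$.

Thus $s_K>1.6$, which implies $|u_K-\bar b_K|<1/8$. ∎

### D.3 Completing the Proof

**Lower bound.** Put $s=7C_1\epsilon/(L\eta^3)$. Give each worker in group $X$ the loss
$$f_i(x)=\frac{Ls^2}{C_1}\,f^X(x/s),$$
and give any remaining workers the zero loss. These losses are $L$-smooth, with gradients $O(\epsilon)$ at the origin. Since $\lfloor N/4\rfloor/N\in[1/7,1/4]$, we have
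$$F(0)-\inf F\le KLs^2/C_1,\qquad |\nabla F(x)|\le\epsilon\ \Longrightarrow\ |\nabla f(x/s)|\le\eta^3.$$
Choose $c_1$ small and then $C_0$ large. Every such instance then lies in $\mathcal F(L,\Delta)$. On a good input, Lemma 5 lets the server decode $b_K$ from any $\epsilon$-stationary point.

Suppose a protocol has expected time at most $K\tau/6$ on every instance. Stopped at time $K\tau$, it still succeeds with probability at least $1/2$, by Markov's inequality. Under $\mathcal H_K$ it then finds $b_K$ with probability at least $0.49$. Lemma 4 bounds this probability by $0.06$, a contradiction. Since $K\tau=\Omega(dL\Delta/\epsilon^2)$, part 1 follows.

**Upper bound.** At each iterate, the workers round their gradients to mesh $\epsilon/(8\sqrt d)$ and send the change from their previous rounded gradients. The server's average $\hat g$ has error at most $\epsilon/8$. If $|\hat g|\le\epsilon/2$, the server stops with an $\epsilon$-stationary point.

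Otherwise, put $t=\epsilon/(8L)$. The server rounds $-t\hat g/|\hat g|$ to mesh $t/(4\sqrt d)$, broadcasts the result $v$, and moves by $v$. Then
$$F(x+v)-F(x)\le-\tfrac38t\epsilon+\tfrac5{32}t\epsilon+\tfrac{25}{256}t\epsilon\le-\frac{\epsilon^2}{80L}.$$
So there are $O(L\Delta/\epsilon^2)$ steps.

Each step has norm $O(\epsilon/L)$, and each gradient change has norm $O(\epsilon)$. By Lemma 1, every exchange after the first takes time $O(d)$. The first takes time $O\big(d\log(2+\sqrt{L\Delta}/\epsilon)\big)$. This proves part 2. ∎
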